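# Degree Bounds for the Constraints of Bayesian Networks with a Hidden Class

Claude

*Autonomous unpublished manuscript*

## Abstract

The constraints of a naive Bayesian network are generated in a degree that does not depend on the numbers of levels of the features. We determine all directed acyclic graphs on the features for which this remains true for every number of hidden classes. Up to Markov equivalence, they are the partial orders satisfying two conditions, on five and on six elements. For every other graph and enough classes, no fixed degree suffices even to cut out the variety. The main tool is a finiteness theorem that also applies to Markov networks with arbitrary hidden variables. We then exhibit two binary networks on $n$ features that differ in one edge, have different effective dimensions, and satisfy the same constraints in all degrees below $2^{2^{n-6}-1}$. Finally, we show that Garcia's conjecture on sextic constraints holds after saturation and fails for the ideal itself.

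## 1 INTRODUCTION

A Bayesian network with hidden variables imposes polynomial constraints on the observable distribution, and these can be used to choose between models (Geiger and Meek 1998). Garcia (2004) sought descriptions of the constraints that keep one form however many levels the observable variables have. He gave such descriptions for small networks, by quadrics and cubics, and conjectured one by sextics. This program rests on a basic question: *for which networks is the ideal of constraints generated in a degree independent of the numbers of levels?* When such a bound exists, linear algebra finds generators of the ideal in time polynomial in the size of the table.

A bound is known for naive Bayesian networks (Landsberg and Manivel 2004; Allman and Rhodes 2008), and with two classes the ideal is generated by cubics (Raicu 2012). Alexandr, Coons and Sturma (2024) reduced mixtures of *clique stars* to the naive case. Without hidden variables, the independent set theorem of Hillar and Sullivant (2012) gives a bound when the growing variables are pairwise nonadjacent, while De Loera and Onn (2006) showed that there is no bound in general. Draisma, Eggermont, Farooq and Meier (2022) proved a set-theoretic bound for symmetric parametrizations in which each parameter carries at most one growing index.

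We answer the question for networks in which a hidden class variable is a parent of every feature and the graph on the features is arbitrary. The classification is stated in Section 2. Section 3 proves a finiteness theorem for parameters with many nested indices, which extends the independent set theorem for Markov networks to hidden variables and to adjacent growing variables. Sections 4 and 5 prove the two halves of the classification. Section 6 gives the doubly exponential lower bound and treats the sextic conjecture.

## 2 NETWORKS WITH A HIDDEN CLASS

Let $G$ be a directed acyclic graph (DAG) on $n$ features, where the feature $v$ has $r_v\ge2$ levels. With $r$ hidden classes, the observable probabilities are

$$\theta_x=\sum_{h=1}^r\lambda_h\prod_v w_v(x_v\mid x_{\mathrm{pa}(v)},h),\qquad \sum_{x_v}w_v(x_v\mid x_{\mathrm{pa}(v)},h)=1.\tag{1}$$

We let the parameters be complex and leave the $\lambda_h$ unconstrained. The Zariski closure of the image is a cone $V_G$. Its homogeneous prime ideal $Q_G$ is the ideal of *constraints* (Garcia, Stillman and Sturmfels 2005).

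An *immorality* is an induced subgraph $u\to y\leftarrow v$, and $y$ is its *collider*. Two DAGs are *Markov equivalent* if they have the same adjacencies and immoralities. They then define the same variety. Reversing an edge $a\to b$ with $\mathrm{pa}(b)=\mathrm{pa}(a)\cup\{a\}$ gives an equivalent DAG (Chickering 1995).

We call $(G,r)$ *bounded* if there is a $D$ such that $Q_G$ is generated in degree at most $D$ for all levels. We call it *unbounded* if, for every $d$, there are levels for which the constraints of degree at most $d$ have a common zero outside $V_G$. This is stronger than not being bounded.

We identify a transitive DAG with a poset, so that $u\to v$ means $u<v$, and we write ${\downarrow}v=\{u:u\le v\}$. A *bowtie* consists of incomparable elements $u,v$, both below each of two incomparable elements $y,y'$. A poset is *admissible* if it satisfies the following conditions.

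**(A)** If $y,a,b$ are pairwise incomparable, then the elements below $y$ that are also below $a$ or $b$ form a chain.

**(B)** For every bowtie $u,v<y,y'$, one of the sets ${\downarrow}y\setminus{\downarrow}y'$ and ${\downarrow}y'\setminus{\downarrow}y$ lies entirely above both $u$ and $v$.

Both conditions pass to induced subposets.

**Theorem 1.** *If $G$ is Markov equivalent to an admissible poset, then $(G,r)$ is bounded for every $r$. Otherwise $(G,r)$ is unbounded for all large $r$. More precisely, it is unbounded*

(i) *for $r\ge2$, if $G$ is not equivalent to a poset;*

(ii) *for $r\ge3$, if $G$ is equivalent to a poset violating* (A);

(iii) *for $r>2^{n-6}$, if $G$ is equivalent to a poset satisfying* (A) *and violating* (B).

For example, transitive closures of rooted forests are admissible, and so is $u\to y\leftarrow v\to y'\leftarrow w$. A Markov chain on four features falls under (i).

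Our proof of boundedness does not give a value for $D$. In (ii) and (iii) we make no claim about smaller $r$. The points that witness unboundedness are in general complex tables, though in Section 6 the failure occurs at probability distributions.

We use two changes of coordinates throughout. Call a vertex *plain* if neither it nor any of its ancestors is a collider. The plain vertices form an ancestral set, and their parent sets are cliques. In a DAG without immoralities, a general product of functions on cliques is a constant times a product of conditional tables. To see this, visit the vertices in reverse topological order. At $v$, collect the remaining factors involving $x_v$, divide their product by its sum over $x_v$, and keep that sum as a new factor on the clique $\mathrm{pa}(v)$. Hence *the tables of plain vertices may be taken to be arbitrary arrays* without changing $V_G$.

For a sink $s$, we may replace the coordinates having $x_s=r_s$ by the sums over $x_s$. In these *summed coordinates* the sums do not involve $w_s$. The other coordinates are linear in the free parameters $w_s(x_s\mid\cdot)$ with $x_s<r_s$.

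## 3 ALGEBRAIC GEOMETRY OF NESTED PARAMETRIZATIONS

Let $S=\mathbb C[z,L_k,R_k]$, where $z$ is a finite set of indeterminates, $k$ runs over a finite set, and $L_k,R_k$ are generic matrices with $\rho$ columns and $\rho$ rows respectively. The group $\mathbb G=\prod_kGL_\rho$ acts by $(L_k,R_k)\mapsto(L_kg_k^{-1},g_kR_k)$. Define

$$\mu:\mathbb C[z,M_k]\to S,\qquad M_k\mapsto L_kR_k.$$

The fundamental theorems of invariant theory say that the image of $\mu$ is $S^{\mathbb G}$, and that its kernel is generated by the minors of size $\rho+1$ of the $M_k$ (Goodman and Wallach 2009). The next lemma is in the spirit of Draisma and Kuttler (2009).

**Lemma 2.** *If a $\mathbb G$-stable ideal $\mathfrak a\subset S$ is generated in degree at most $d$, then $\mu^{-1}(\mathfrak a)$ is generated in degree at most $\max(2d,\rho+1)$.*

*Proof.* Put $U=\mathfrak a\cap S_{\le d}$. As $\mathbb G$ is reductive, every $f\in\mathfrak a^{\mathbb G}$ is the image under multiplication of an invariant $\tilde f\in U\otimes S$. Apply the first fundamental theorem to $S\otimes S$, and in each product of basic invariants collect those involving the first tensor factor. There are at most $d$ of them, so

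$$\tilde f=\sum_ib_i\,(1\otimes c_i),\qquad b_i\in(S_{\le d}\otimes S_{\le d})^{\mathbb G},\quad c_i\in S^{\mathbb G}.$$

Apply an equivariant projection $S_{\le d}\to U$ to the first factor and multiply. This writes $f$ as an $S^{\mathbb G}$-combination of elements of $\mathfrak a^{\mathbb G}$ of degree at most $2d$. These lift under $\mu$ without increase of degree. The lifts and $\ker\mu$ generate $\mu^{-1}(\mathfrak a)$. □

Let $\mathcal T$ be a rooted tree, viewed as a finite poset whose least element is the root $o$. Fix an integer $\kappa$, nonempty down-sets $A_1,\dots,A_m$ of $\mathcal T$ (repetitions allowed), and polynomials $g_t$ in vectors $\psi_v\in\mathbb C^\kappa$, $v\in A_t$. Given positive integers $n_v$, let $x_v$ range over $[n_v]$. Take an independent parameter vector $\psi_v(x_{\downarrow v})$ for each $v$ and each value of $x_{\downarrow v}$, and set

$$p_t(x_{A_t})=g_t\big((\psi_v(x_{\downarrow v}))_{v\in A_t}\big),\qquad t=1,\dots,m.\tag{2}$$

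**Theorem 3.** *The ideal $I$ of relations among the polynomials (2) is generated in a degree bounded independently of the $n_v$.*

The idea of combining Noetherianity up to symmetry with invariant theory is due to Draisma (2010). Here it is applied to a tensor network that branches over the levels.

*Proof.* **Step 1: factoring the parametrization.** Choose $\rho$ and write

$$g_t=\sum_{h=1}^\rho\prod_{v\in A_t}g_{t,v,h}(\psi_v).$$

For $v\in A_t\setminus\{o\}$ and each value of $x_{<v}$, let $\mathcal E(t,v,x_{<v})$ be a copy of $\mathbb C^\rho$. At the root use $\mathbb C$. Introduce generic tensors

$$\xi_{t,v}(x_{\downarrow v})\in\mathcal E(t,v,x_{<v})\otimes\bigotimes_c\mathcal E(t,c,x_{\downarrow v})^*,$$

where $c$ runs over the elements of $A_t$ covering $v$. Let $S$ be the polynomial ring in their entries. Let $\mu:\mathbb C[p]\to S$ send $p_t(x)$ to the full contraction of the tensors $\xi_{t,v}(x_{\downarrow v})$, $v\in A_t$.

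Substitute for $\xi_{t,v}(x_{\downarrow v})$ the diagonal tensor with entries $g_{t,v,h}(\psi_v(x_{\downarrow v}))$, or their sum if it has no indices. This turns $\mu$ into (2). Therefore $I=\mu^{-1}(\mathfrak a)$, where $\mathfrak a=\mu(I)S$.

**Step 2: $\mathfrak a$ is generated in bounded degree.** First let every $x_v$ range over all positive integers. Let $\Pi$ be the monoid of substitutions $x_v\mapsto\pi_{v,x_{<v}}(x_v)$, where each $\pi_{v,x_{<v}}$ is an arbitrary strictly increasing map. It acts on the indeterminates $p,\xi,\psi$ compatibly with all our maps, so $\mathfrak a$ is $\Pi$-stable.

An indeterminate of $S$ is specified by one of finitely many labels and a tuple $x_{\downarrow v}$. Order the indeterminates by label, and then lexicographically by the tuple, read from the root. This is a well-order preserved by $\Pi$, and so is the associated lexicographic monomial order.

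We claim that divisibility of monomials up to $\Pi$ is a well-quasi-order. Fix $v$ and $x_{<v}$, and let $\mathcal M_v$ be the set of monomials in the indeterminates at vertices $\ge v$ whose tuples extend $x_{<v}$. Such a monomial is a finite word, with positions $x_v$, over the alphabet $\mathbb N^s\times\prod_c\mathcal M_c$. Here $s$ counts the labels at $v$, and $c$ runs over the covers of $v$. Elements of $\Pi$ can be chosen independently above different positions, so every embedding of words gives divisibility up to $\Pi$. The claim follows by induction from the leaves, using Dickson's lemma and Higman's lemma (Higman 1952).

These two properties imply that every $\Pi$-stable ideal is generated by finitely many orbits (Hillar and Sullivant 2012, Theorem 2.12 and Corollary 2.14). So $\mathfrak a$ is generated in degree at most some $d_0$. The substitutions $x_v\mapsto\min(x_v,n_v)$ also commute with our maps. They retract $I$ and $\mathfrak a$ onto the corresponding ideals for finite levels, so the same $d_0$ works for all $(n_v)$.

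**Step 3: pulling back.** Take finite levels. Perform the contractions for one pair $(t,v)$ at a time, from the leaves towards the root. When $(t,v)$ is reached, fix $k=x_{<v}$. The tensors at $v$ have become a collection of vectors in $\mathcal E(t,v,k)$, which form the columns of a matrix $R_k$. The current tensor with index $k$ at the predecessor of $v$ flattens to a matrix $L_k$ with $\rho$ columns. The contraction replaces each pair $L_k,R_k$ by $L_kR_k$.

Thus $\mu$ is a composite of at most $m|\mathcal T|$ maps of the kind in Lemma 2. Each is equivariant for the groups of the spaces $\mathcal E$ not yet contracted. Since $\mathfrak a$ is generated by invariants of all these groups, each successive preimage is stable under the next group. Repeated use of Lemma 2 completes the proof. □

A Markov network is parametrized by a product of arbitrary functions on the maximal cliques of an undirected graph, summed over the hidden variables. Write $\mathrm{ne}[v]$ for the set consisting of $v$ and its neighbors.

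**Corollary 4.** *In a Markov network with any hidden variables, let $W$ be a set of observable vertices such that $\mathrm{ne}[u]$ and $\mathrm{ne}[v]$ are nested whenever $u,v\in W$ are adjacent. Fix the levels outside $W$. Then the ideal of constraints is generated in a degree independent of the levels in $W$.*

*Proof.* For $u,v\in W$ put $u\le v$ if $\mathrm{ne}[u]\supseteq\mathrm{ne}[v]$, breaking ties by a fixed linear order. Two vertices of $W$ are comparable exactly when they are adjacent. If $u,u'<v$, then $u'\in\mathrm{ne}[v]\subseteq\mathrm{ne}[u]$, so ${\downarrow}v$ is a chain. Adding a root with one level gives a tree.

A maximal clique containing $v$ contains every $u<v$. It therefore meets $W$ in the empty set or in a set ${\downarrow}v$. Attach its parameters to the root or to $v$ accordingly. Now apply Theorem 3, with one table $p_t$ for each joint level of the observable variables outside $W$. □

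## 4 NETWORKS WITH CONSTRAINTS OF BOUNDED DEGREE

A network with immoralities is not of the form (2). We first show that it can often be brought to that form.

**Proposition 5.** *A poset $P$ that satisfies* (A) *and has no bowtie is bounded for every $r$.*

*Proof.* Let $P_0$ be the set of plain elements, that is, those $v$ for which ${\downarrow}v$ is a chain. Put $P_1=P\setminus P_0$. For $y\in P_1$ define

$$K_y=\{u<y:\ u<a\text{ for some }a\text{ incomparable with }y\},\qquad L_y={\downarrow}y\setminus K_y.$$

Suppose $u,v\in K_y$ are incomparable, with witnesses $a,b$. If $a,b$ are comparable or equal we obtain a bowtie, and otherwise (A) fails. So $K_y$ is a chain. It is also a down-set, and hence $K_y\subseteq P_0$.

By definition, $L_y\cap{\downarrow}y'=\emptyset$ if $y'$ is incomparable with $y$. Moreover, if $u\in L_y$ and $u<v\in P_0$, then $v$ is comparable with $y$. This forces $v<y$, and then $v\in L_y$.

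For an antichain $Y\subseteq P_1$, possibly empty, it follows that

$$D_Y:=P_0\cup\bigcup_{y\in Y}{\downarrow}y=B_Y\sqcup\bigsqcup_{y\in Y}L_y,$$

where $B_Y$ is a down-set of $P_0$ containing $K_y$ for all $y\in Y$. Let $p_Y$ be the marginal table on $D_Y$, restricted to $x_y<r_y$ for $y\in Y$.

The entries of the $p_Y$ form a system of linear coordinates. Indeed, the marginal on $D_Y$ is determined by $p_Y$ and the marginals on the smaller sets $D_Y\setminus\{y\}$, $y\in Y$. By induction the $p_Y$ determine $\theta$. The number of entries is also correct: expand $\prod_{v\in P_1}r_v=\sum_{J\subseteq P_1}\prod_{v\in J}(r_v-1)$ and group the sets $J$ by their maximal elements.

Take the tables of $v\in P_0$ to be arbitrary arrays $\psi_{v,h}(x_{\downarrow v})$. For $y\in P_1$ and $x_y<r_y$, let $\psi_{y,h}(x_{K_y},x_{L_y})$ be the product of the tables of all elements of $L_y$. This is the free parameter $w_y(x_y\mid x_{<y},h)$ times a nonzero polynomial in parameters of elements below $y$. The change of parameters is triangular, so we may regard all the $\psi$ as independent. Then

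$$p_Y=\sum_{h=1}^r\lambda_h\prod_{v\in B_Y}\psi_{v,h}(x_{\downarrow v})\prod_{y\in Y}\psi_{y,h}(x_{K_y},x_{L_y}).$$

Form a tree from $P_0$ by adding a root with one level, which carries $\lambda$, and for each $y\in P_1$ a leaf directly above the chain $K_y$. The levels of this leaf are the tuples $x_{L_y}$ with $x_y<r_y$. The display has the form (2), and Theorem 3 applies. □

**Lemma 6.** *Let $y,y'$ be distinct sinks of $G$ such that every other vertex is a parent of $y$. If $(G-y,r)$ is bounded, then so is $(G,r)$.*

*Proof.* Use summed coordinates for $y$ and $y'$. For each value $k$ of $x_{\mathrm{pa}(y')}$, arrange the corresponding slice of $\theta$ as a matrix with columns indexed by $y'$. It equals

$$\begin{pmatrix}F_k\\C_k\end{pmatrix}\begin{pmatrix}\mathbf 1&W_k\end{pmatrix}.$$

Here $F_k$ is a slice of the joint table of the class and $G-y-y'$, with columns indexed by the class. The matrix $W_k$ consists of free parameters of $y'$. Each entry of $C_k$ is an entry of $F_k$ times its own free parameter of $y$, so we may take $C_k$ to be arbitrary. Omitting the $C_k$ gives the parametrization of $G-y$.

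Let $Z$ be the closure of the set of tuples $(F_kg_k^{-1},g_k\mathbf 1)_k$, with $(g_k)\in\mathbb G=\prod_kGL_r$. Denote its coordinates by $(F_k,e_k)$. It is irreducible and $\mathbb G$-stable, and it does not depend on $r_y$ or $r_{y'}$. Taking $L_k=\binom{F_k}{C_k}$ and $R_k=(e_k\ W_k)$ in Lemma 2, we have $Q_G=\mu^{-1}(I(Z)S)$. It suffices to bound the generators of $I(Z)$.

Take $r_{y'}=r+1$, so that the $W_k$ are square. Let $\mathfrak c\subseteq I(Z)$ be generated by the coefficients, with respect to the $W_k$, of the elements of $\mu(Q_{G-y})$. This ideal is $\mathbb G$-stable. If $Q_{G-y}$ is generated in degree at most $D$, then $\mathfrak c$ is generated in degree at most $2D$. We prove $\mathfrak c=I(Z)$ by showing that $\mathfrak c$ contains every highest weight vector $f\in I(Z)$.

For the $k$-th factor of $\mathbb G$, column $h$ of $F_k$ has weight $\epsilon_h$ and the coordinate $e_{k,h}$ has weight $-\epsilon_h$. The coordinate $e_{k,r}$ is a highest weight vector outside the prime ideal $I(Z)$. After dividing by powers of these coordinates, we may assume that no $e_{k,r}$ divides $f$. For each $k$, some monomial of $f$ then avoids $e_{k,r}$, so the last entry of the $k$-th weight of $f$ is nonnegative.

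Hence $f$ generates an irreducible *polynomial* representation $U$. By the Cauchy formula, $U^*$ occurs in $\mathbb C[W]$. This gives an invariant $\sum_\alpha f_\alpha\,q_\alpha(W)$, where the $f_\alpha$ are a basis of $U$ and the $q_\alpha$ are linearly independent. By the first fundamental theorem it equals $\mu(p)$ for a polynomial $p$ in the coordinates of $G-y$. It vanishes on $Z$ for all $W$, so $p\in Q_{G-y}$. Thus $U\subseteq\mathfrak c$. □

*Proof of boundedness in Theorem 1.* We use induction on the size of the admissible poset $P$. By Proposition 5 we may assume that $P$ has a bowtie, with lower elements $u,v$. If $P$ has a greatest element $y$, then in summed coordinates $V_P$ is the product of $V_{P-y}$ and an affine space, and we are done.

Suppose there is no greatest element. By (A), every element is comparable with one of the upper elements of the bowtie. So all maximal elements lie above $u$ and $v$. By (A) again there are exactly two of them, $y$ and $y'$. Put

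$$K={\downarrow}y\cap{\downarrow}y',\qquad U={\downarrow}y\setminus K,\qquad U'={\downarrow}y'\setminus K.$$

Elements of $U$ are incomparable with elements of $U'$.

We claim that $U$ or $U'$ lies entirely above $K$. Otherwise there are $z\in U$, $z'\in U'$ and maximal elements $k,k'$ of $K$ with $k\not<z$ and $k'\not<z'$. If $K$ has several maximal elements, choose two of them that include $k$ and $k'$. With $y,y'$ they form a bowtie violating (B). If $K$ has a greatest element $k$, then $k,z,z'$ are pairwise incomparable and $u,v<k$. By (B), one of $z,z'$ is above both $u$ and $v$, which violates (A). This proves the claim.

Say $U'$ lies above $K$. Two incomparable elements of $U'$, together with $y$, would violate (A). So $U'$ is a chain, and its variables can be merged into a single variable without changing the variety. If $|U'|>1$, induction applies to the merged poset. If $U'=\{y'\}$, apply Lemma 6 and induction. □

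## 5 NETWORKS WITH CONSTRAINTS OF UNBOUNDED DEGREE

### 5.1 THREE LEMMAS

**Lemma 7.** *If $v$ is a sink or a plain vertex and $(G-v,r)$ is unbounded, then $(G,r)$ is unbounded.*

*Proof.* Let $\iota$ place a table in the slice $x_v=1$, with zeros elsewhere. It maps $V_{G-v}$ into $V_G$. Let $\pi$ be summation over $x_v$ if $v$ is a sink, and restriction to $x_v=1$ otherwise. Then $\pi\iota$ is the identity, and $\pi(V_G)\subseteq V_{G-v}$. For a plain vertex, the inclusion follows by renormalizing the tables of its ancestors as in Section 2. If $p\notin V_{G-v}$ satisfies all constraints of degree at most $d$, then $\iota p$ has the same properties for $G$. □

Suppose the coordinates of a variety $V$ are divided into a set $T$ and *blocks*. We require that, for each block, the ideal of $V$ is homogeneous for a grading that is positive on that block and zero on all other coordinates.

Such a division arises from any set $\Sigma$ of sinks and any set $U$ of common parents of these sinks. Use summed coordinates, let $T$ be the table in which all of $\Sigma$ is summed out, and group the other coordinates by the value of $x_U$. The gradings come from scaling the free parameters of the sinks at one value of $x_U$.

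**Lemma 8.** *Let $p$ be a table. Suppose that for every set of at most $d$ blocks on which $p$ is nonzero, some point of $V$ agrees with $p$ on these blocks and on $T$. Then $p$ satisfies all constraints of degree at most $d$.*

*Proof.* It suffices to consider a constraint that is homogeneous for all the gradings. It has positive degree in at most $d$ blocks and involves no others. If $p$ is zero on one of these blocks, the constraint vanishes at $p$. Otherwise the hypothesis applies. □

Now give two features $u,v$ exactly $N$ levels each, and fix the other levels. Let $p_{ij}$ be the slice $x_u=i$, $x_v=j$, and assume that its coordinates outside $T$ form one block. Assume that the slices depend on $O(N)$ shared parameters, and each slice on $\gamma$ further *private* parameters. For a set $Z$ of slices, a bipartite graph $\Gamma\subseteq[N]\times[N]$ and $\zeta\in Z^\Gamma$, let $p(\zeta)$ have slices $\zeta_{ij}$ on $\Gamma$ and zero elsewhere.

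**Lemma 9.** *Let $Z$ be irreducible and constructible, with $\dim Z>\gamma$. Suppose that for all $\Gamma$, general $\zeta\in Z^\Gamma$ and every forest in $\Gamma$, some point of $V$ agrees with $p(\zeta)$ on $T$ and on the blocks of the forest. Then the model is unbounded.*

*Proof.* There are bipartite graphs of girth greater than $d$ with $|\Gamma|/N$ arbitrarily large (Erdős 1959). The projection of $V$ to the slices in $\Gamma$ has dimension at most $\gamma|\Gamma|+O(N)$, which is then less than $\dim Z^\Gamma$. So a general $p(\zeta)$ lies outside $V$. Any $d$ edges form a forest, and Lemma 8 applies. □

We shall repeatedly use that nonzero numbers on the edges $ij$ of a forest can be written as $\alpha_i\beta_j$ with nonzero factors. Likewise, invertible matrices on its edges can be written as $A_iB_j^{\mathsf T}$.

### 5.2 GRAPHS THAT ARE NOT EQUIVALENT TO A POSET

**Proposition 10.** *For $r\ge2$, the mixture of $r$ distributions from an undirected graphical model is bounded if the graph has no induced path or cycle on four vertices, and unbounded otherwise.*

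*Proof.* Adjacent vertices whose closed neighborhoods are not nested lie in an induced path or cycle on four vertices. So the first assertion follows from Corollary 4.

For the second, the maps $\iota$ and $\pi$ given by extension and restriction reduce us, as in Lemma 7, to the path $a-u-v-b$ or the corresponding cycle. Take $r_a=r_b=r$. For the path, $p_{ij}=A_iD_{ij}B_j^{\mathsf T}$ with $D_{ij}$ diagonal. Apply Lemma 9 with $T$ empty, $\gamma=r$ and $Z=\mathbb C^{r\times r}$. The cycle model contains the path model and has only a constant number of further parameters, so the same argument applies. □

**Lemma 11.** *Let $z$ be a sink of $G$ and $e$ a parent of $z$. Suppose an ancestral set $R\subseteq\mathrm{pa}(e)$ induces either two nonadjacent vertices $c,u$ or a fork $u\leftarrow c\to v$. If $c\notin\mathrm{pa}(z)$, then $(G,r)$ is unbounded for every $r$.*

*Proof.* Take $r_c=N$, $r_e=d+1$ and $r_z=r+1$, with all other features binary. Absorb $\lambda$ into the table of the source $c$. Let $\delta$ be the number of free parameters attached to one level of $c$. Then $\dim V_G\le\delta N+O(1)$.

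Let $q(x,h)$ be the joint table of $G-z$ and the class. Fix positive values for all its conditional tables that do not involve $x_c$. Each slice $x_c=j$ of $q$ then sweeps out an irreducible variety $\mathcal X$. Its dimension is $\delta$, since positive parameters can be recovered from the slice.

If we drop the normalization of $w_e$, each slice sweeps out an irreducible variety $\mathcal X^+\supseteq\mathcal X$, and the slices still vary independently. The inclusion is strict. Indeed, on $\mathcal X$ the marginal on $R\setminus\{c\}$ in each class is a multiple of a fixed vector in the first case, and has rank at most one in the second. Multiplying $w_e$ by a general function of $x_R$ destroys this property. Hence $\dim\mathcal X^+\ge\delta+1$.

Use the blocks given by $\Sigma=\{z\}$ and $U=\{e\}$. For $q$ obtained from an unnormalized $w_e$, define $p$ by $T=0$ and $p(x,x_z=h)=q(x,h)$ for $h\le r$. These tables form a family of dimension at least $(\delta+1)N$. For large $N$, one of them lies outside $V_G$.

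Given a level $k$ of $e$, alter $w_e(k\mid\cdot)$ to restore the normalization. Multiply $\lambda$ by $\varepsilon$. For $l\le r$, set $w_z(l\mid\cdot,h)$ equal to $1/\varepsilon$ if $l=h$ and to zero otherwise. As $\varepsilon\to0$ we obtain a point of $V_G$ that agrees with $p$ on $T$ and on every block except the $k$-th. Lemma 8 applies. □

Call an immorality $u\to y\leftarrow v$, together with a child $z$ of $y$ that is not a child of $v$, a *leak*. Posets have no leaks. We shall use the following fact.

**(F)** In a DAG without leaks, every nonplain vertex is a common child of two nonadjacent plain vertices.

To prove it, take the earliest collider among the vertex and its ancestors. The two parents in its immorality are plain. As there is no leak, they are parents of all its descendants.

*Proof of Theorem 1(i).* **Case 1: $G$ has a leak.** By Lemma 7 we may delete sinks and plain vertices for as long as some leak survives. A remaining leak $u,v,y,z$ contains every sink and every plain vertex. So $z$ is a sink, and only $u,v$ can be plain. The earliest immorality has two plain parents, so $\{u,v\}$ is the set of plain vertices and is ancestral. Apply Lemma 11 with $c=v$ and $e=y$.

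**Case 2: $G$ has no leak, but four vertices induce a path with no collider or a chordless cycle with exactly one collider.** Again we may assume that every such set contains all sinks and plain vertices. If all vertices are plain, then $G$ is the path, and Proposition 10 applies.

Otherwise some sink $y$ is nonplain. By (F) it has nonadjacent plain parents $u,v$. Our four vertices are thus a cycle $u,y,v,c$ with collider $y$, and $y$ is the only sink. The plain vertices are among $u,v,c$. By (F), $c$ is plain, and every vertex $e$ outside the cycle is a child of $u$ and $v$. It is also a child of $c$, since otherwise it could replace $y$ in the cycle.

Passing to an equivalent DAG, assume $u\leftarrow c\to v$. If there are vertices outside the cycle, the last of them is a parent of $y$, and Lemma 11 applies.

If there are none, take $r_c=r_y=r+1$, $\Sigma=\{y\}$ and $U=\{u,v\}$. The slice $p_{ij}$ consists of

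$$T_{ij}=(A_i\circ B_j)\mathbf 1\qquad\text{and}\qquad(A_i\circ B_j)W_{ij}.$$

Here $A_i,B_j$ are arbitrary $(r+1)\times r$ matrices, $\circ$ is the entrywise product, and $W_{ij}$ is an arbitrary $r\times r$ matrix. So $\gamma=r^2$, while $Z=\{T_{ij}=0\}$ has dimension $r^2+r$. Write the prescribed blocks on a forest as $A_i\circ B_j$. Replace $A_i$ by $\varepsilon A_i$, take $W_{ij}=\varepsilon^{-1}I$, and let $\varepsilon\to0$. Lemma 9 applies.

**Case 3: no DAG equivalent to $G$ falls under Case 1 or 2.** Choose an equivalent DAG with the fewest edges $a\to b$ such that $a$ has fewer neighbors than $b$. We show that it is transitive, contrary to the hypothesis of (i).

If it is not, choose $a\to b\to c$ with $a,c$ nonadjacent, with $b$ earliest in a topological order and then with $a$ latest. By the choice of $b$, every parent of $a$ is a parent of $b$. Any other parent $e\ne a$ of $b$ is adjacent to $a$, as there is no leak. If $a\to e$, the choice of $a$ gives $e\to c$, and $a\to e\to c$ contradicts the choice of $b$. Hence $\mathrm{pa}(b)=\mathrm{pa}(a)\cup\{a\}$.

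A further child of $a$ not adjacent to $b$ would form, with $a,b,c$, a configuration of Case 2. So $\mathrm{ne}[a]\subsetneq\mathrm{ne}[b]$. Reversing $a\to b$ now contradicts the choice of the DAG. □

### 5.3 POSETS THAT VIOLATE (A)

*Proof of Theorem 1(ii).* A violation consists of an antichain $y,a,b$ and incomparable elements $u,v<y$, each below $a$ or $b$. By Lemma 7 we may assume that every violation contains all maximal and all plain elements. Then the maximal elements are exactly $y,a,b$. By (F), $u$ and $v$ are minimal, and the set $E$ of elements outside the violation lies above both.

An element of $E$ below only one maximal element could replace that element in the violation. So each element of $E$ is below at least two of $y,a,b$. Two incomparable elements of $E$ would therefore form a violation with $y,a,b$ that omits $u$. Hence $E$ is a chain.

**Case 1: only one maximal element is above both $u$ and $v$.** Then $E$ is empty and the poset is $a>u<y>v<b$. Take $r_a=r_b=r$, $r_y=2$, $\Sigma=\{y\}$ and $U=\{u,v\}$. The slice consists of $T_{ij}=A_iB_j^{\mathsf T}$ and the block $A_iD_{ij}B_j^{\mathsf T}$, with $D_{ij}$ diagonal. So $\gamma=r$, while $Z=\{T_{ij}=0\}$ has dimension $r^2$. Write the prescribed blocks on a forest as $A_iB_j^{\mathsf T}$, replace $A_i$ by $\varepsilon A_i$, and take $D_{ij}=\varepsilon^{-1}I$. Letting $\varepsilon\to0$ verifies the hypothesis of Lemma 9.

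**Case 2: two maximal elements $y,y'$ are above both $u$ and $v$.** Call the third one $z$. Take $r_y=r_{y'}=r$, with $z$ and the elements of $E$ binary. Let $\Sigma$ consist of the maximal elements above both $u$ and $v$, and let $U=\{u,v\}$.

Let $k$ run over the joint levels of $E$, with a single value if $E$ is empty. The slice $p_{ij}$ is a list of $r\times r\times2$ tensors

$$\sum_{h=1}^rt_h(k)\,c_h(k)\otimes c'_h(k)\otimes g_h(k),\qquad\text{with}\qquad\sum_kt(k)=a_i\circ b_j.\tag{3}$$

The vectors $c_h,c'_h,g_h$ come from the tables of $y,y',z$ and have coordinate sum one. The vectors $a_i,b_j\in\mathbb C^r$ are arbitrary. As $E$ is a chain, all vectors $t(k)$ with the indicated sum occur, provided that sum has no zero entry.

Fix distinct vectors $\bar g_1,\dots,\bar g_r\in\mathbb C^2$ with coordinate sum one. Since $r\ge3$, there is a vector $\omega$ with no zero entry such that $\sum_h\omega_h\bar g_h=0$. In particular $\sum_h\omega_h=0$. If $z\notin\Sigma$, fix $g_h=\bar g_h$ in all slices. Whether or not $z\in\Sigma$, adding a multiple of $\omega$ to one of the $t(k)$ does not change $T$.

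Let $Z$ be the set of slices obtained with $a_i\circ b_j=\tau\omega$, where $\tau\ne0$ and the $\gamma$ private parameters vary. A sum of $r$ nonzero rank-one tensors determines its summands if the vectors in two factors are linearly independent and those in the third are pairwise independent (Kruskal 1977). So a general slice in $Z$ determines $\tau$ and the private parameters up to finitely many choices. Thus $\dim Z=\gamma+1$.

On a forest write $\tau_{ij}=\alpha_i\beta_j$, and take $a_i=\alpha_i\omega$ and $b_j=\beta_j\mathbf 1$. In every other slice of $p(\zeta)$, including the zero slices, the sum of the $t(k)$ is a multiple of $\omega$. Add a multiple of $\omega$ to one $t(k)$ so that this sum becomes $\alpha_i\beta_j\omega$. The result satisfies (3) in every slice, and agrees with $p(\zeta)$ on $T$ and on the forest. Lemma 9 applies. □

### 5.4 POSETS THAT VIOLATE (B)

*Proof of Theorem 1(iii).* A violation consists of a bowtie $u,v<y,y'$ and elements $z\in{\downarrow}y\setminus{\downarrow}y'$ and $z'\in{\downarrow}y'\setminus{\downarrow}y$, neither above both $u$ and $v$. Assume again that every violation contains all maximal and plain elements. The maximal elements are then $y,y'$. None of $u,v,z,z'$ is above two of these four, so by (F) they are exactly the plain elements.

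Let $e$ belong to the set $E$ of remaining elements, and suppose $e\not<y'$. If $e$ is not above both $u$ and $v$, it can replace $z$. If it is above both, then (A) applied to $e,y',z$ gives $z<e$, and $e$ can replace $y$. Both are impossible. So $e<y'$, and by symmetry $e<y$. Consequently $e$ is above neither $z$ nor $z'$, and (F) gives $e>u,v$. Two incomparable elements of $E$ could replace $u,v$, so $E$ is a chain.

Take $r_z=r_{z'}=r$, with $y,y'$ and the elements of $E$ binary. Let $\Sigma=\{y,y'\}$ and $U=\{u,v\}$. The number of joint levels of $E$ is $m\le2^{n-6}<r$, and

$$\gamma=2r^2m+r(m-1).$$

For each joint level $k$ of $E$, the slice $p_{ij}$ contains the $2r\times2r$ matrix

$$\begin{pmatrix}J\\C_k\end{pmatrix}\Delta_k\begin{pmatrix}J'\\C'_k\end{pmatrix}^{\mathsf T},\qquad\text{with}\qquad\sum_k\Delta_k=\mathrm{diag}(a_i\circ b_j).$$

Here $J,J'$ are the tables of $z,z'$, and the $\Delta_k$ are diagonal. As in Lemma 6, $C_k$ and $C'_k$ may be taken to be arbitrary. With $J=J'=I$ and $\Delta_k$ invertible, we obtain all matrices

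$$\begin{pmatrix}\Delta_k&X\\Y&Y\Delta_k^{-1}X\end{pmatrix}.\tag{4}$$

The upper left blocks make up $T$.

Let $Z=Z_1^m$, where $Z_1$ consists of the matrices

$$\begin{pmatrix}0&X\\Y&YM+M'X\end{pmatrix},\qquad\operatorname{rank}X=1,\quad\operatorname{rank}Y=r-1,$$

with $M,M'$ arbitrary. The three blocks contribute $2r-1$, $r^2-1$ and $r^2-r+1$ dimensions. Therefore

$$\dim Z=m(2r^2+r-1)=\gamma+r-m>\gamma.$$

For a general point of $Z_1$, some invertible diagonal matrix $\Delta$ maps $\ker Y$ onto the image of $X$, so that $Y\Delta^{-1}X=0$. Choose such matrices for every edge of a forest and every $k$, scaled so that their sum over $k$ is invertible. On the forest, write these sums as $\mathrm{diag}(a_i\circ b_j)$.

Now replace $a_i$ by $\varepsilon a_i$, and use $\varepsilon\Delta$, $X+\varepsilon\Delta M$ and $Y+\varepsilon M'\Delta$ in (4). The lower right block becomes $YM+M'X+\varepsilon M'\Delta M$. Off the forest, take $C_k=C'_k=0$ and fixed tables for $E$. The limit as $\varepsilon\to0$ has $T=0$ and the prescribed blocks on the forest. Lemma 9 applies. □

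This completes the proof of Theorem 1.

## 6 POLYNOMIAL CONSTRAINTS AND MODEL SELECTION

### 6.1 A NETWORK WITH CONSTRAINTS OF EXPONENTIAL DEGREE

Constraints of high degree may be needed to tell two competing models apart at all. Let $G$ have the edges

$$u\to y,\qquad v\to y,\qquad y\to a,\qquad y\to b,$$

and let $G'$ have the further edge $u\to v$. The hidden class and $u,v,a,b$ are binary, and $y$ has $N$ levels.

**Theorem 12.** *We have $\dim V_G<\dim V_{G'}$, and every polynomial in $Q_G\setminus Q_{G'}$ has degree at least $2^{\lfloor(N-1)/4\rfloor}$.*

*Proof.* For $G'$, the slice $x_y=k$ is

$$q_{1k}\otimes a_{1k}\otimes b_{1k}+q_{2k}\otimes a_{2k}\otimes b_{2k},$$

where the $q_{hk}$ are arbitrary $2\times2$ matrices and $a_{hk},b_{hk}$ have coordinate sum one. By Kruskal's theorem, $\dim V_{G'}=12N$. The network $G$ has $12N-2$ parameters. A table of this form lies in $V_G$ if $\sum_kq_{1k}$ and $\sum_kq_{2k}$ both have rank at most one, *possibly after exchanging the two summands in some slices*.

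Write $q_{1k}=s_k+\delta_k$ and $q_{2k}=s_k-\delta_k$, and let $f\in Q_G\setminus Q_{G'}$. Fix general values for all parameters except $\delta_N$. Then $f$ becomes a nonzero polynomial $F(\delta_N)$ on $\mathbb C^4$, of degree at most $\deg f$. Write $2\sum_ks_k=M_1+M_2$ with both $M_h$ of rank at most one. Exchanging summands shows that $F$ vanishes at all the points

$$\tfrac12(M_1-M_2)\pm\delta_1\pm\dots\pm\delta_{N-1}.$$

Put $m=\lfloor(N-1)/4\rfloor$. The condition that no nonzero polynomial of degree less than $2^m$ vanishes on all the signed sums is Zariski open in $\delta_1,\dots,\delta_{N-1}$. It holds when the $\delta_k$ are the multiples $1,2,\dots,2^{m-1}$ of the four unit vectors, padded with zeros, because the sums then form a grid of side $2^m$. So it holds for our general choice. It is unaffected by translating the points, and hence $\deg F\ge2^m$. □

**Corollary 13.** *For $n\ge6$ there are two networks with $n$ binary features and one binary hidden variable that differ in one edge, have different effective dimensions, and satisfy the same constraints in all degrees below $2^{2^{n-6}-1}$.*

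*Proof.* Replace $y$ by a complete DAG on $n-4$ binary variables, each a child of $u,v$ and a parent of $a,b$. This gives the varieties of Theorem 12 with $N=2^{n-4}$. □

With twelve binary features, every constraint separating the two models already has degree at least $2^{63}$.

### 6.2 THE NETWORK WITH SEXTIC CONSTRAINTS

Let $M$ be the network $X_4\to X_3\to X_2\to X_1\leftarrow X_4$, where $X_4$ is hidden and binary. Garcia (2004, §5.3) found that its ideal $Q_M$ is generated by three sextics for the levels $(2,3,3,2)$. He stated that a similar result holds for $(2,r_2,r_3,2)$, and conjectured an extension to all $r_1$. Write $\theta_{ijk}$ for the observable probabilities.

**Theorem 14.** (i) *After the marginals $\theta_{+jk}$ are inverted, $Q_M$ is generated by cubics and sextics, for all levels.*

(ii) *If $m=\min(r_2,r_3-1)\ge3$, then some probability distribution satisfies all constraints of degree less than $3m$ and violates one of degree $3m$.*

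*Proof.* Put $x_{ijk}=\theta_{ijk}/\theta_{+jk}$ for $i<r_1$. The model is parametrized by free marginals $\theta_{+jk}$ and

$$x_{ijk}=a_{ij}+b_{ij}t_k,\qquad t_k=P(X_4=1\mid X_3=k).$$

The localized ideal is thus the prime ideal of $2\times2$ minors of the matrix $(x_{ijk}-x_{ij1})$, with rows $(i,j)$ and columns $k>1$. Each minor is a $3\times3$ determinant with rows $\mathbf 1$, $x_{ij\bullet}$ and $x_{i'j'\bullet}$. Clearing denominators gives a cubic if $j=j'$ and a sextic otherwise. For $r_1=2$ these are Garcia's sextics, up to sign. This proves (i).

For (ii), write $x_{jk}=x_{1jk}$. Denote the level $m+1$ of $X_3$ by $0$, and let $j^+$ be the cyclic successor of $j\in[m]$. On the model,

$$\prod_{j=1}^m(x_{jj^+}-x_{j0})=\prod_{j=1}^m(x_{jj}-x_{j0}),\tag{5}$$

since both sides equal $\prod_jb_{1j}(t_j-t_0)$. Clearing denominators gives a constraint of degree $3m$ in the $3m$ cells $(j,0)$, $(j,j)$ and $(j,j^+)$.

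Let $p$ be a general distribution supported on these cells and on $i\le2$. It violates (5). We apply Lemma 8 with the cells as blocks and $T$ empty. Omit one cell, say in row $j_0$. Put $t_0=0$ and $t_{j_0^+}=1$, and go around the cycle setting

$$t_{j^+}=t_j\,\frac{x_{jj^+}-x_{j0}}{x_{jj}-x_{j0}}\qquad(j\ne j_0).$$

Each complete row is then an affine function of $t$. The two remaining entries of row $j_0$ can also be fitted, as their values of $t$ are distinct for general $p$. So a point of the variety agrees with $p$ on the other $3m-1$ cells, and Lemma 8 applies. □

Read as a statement about the generators of $Q_M$, the conjecture is therefore false, even for $r_1=2$ and even if the cubics are added. For the levels $(2,3,4,2)$ the ideal needs a generator of degree at least nine.
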